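# Off-the-Grid Matrix Completion without Incoherence: Uniform Stability and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix completion guarantees assume incoherence because a low rank matrix can vanish on every observed entry. We show that this obstruction can be removed by moving the sensors off the grid by known amounts, however small. We work in the trigonometric interpolation model of López, Kumar, Yılmaz and Herrmann. A fraction $p\le\frac12$ of an $n\times m$ grid is observed, with deviations of at most $\rho\le\frac12$ grid steps, and $pnm\ge Cr(n+m)$. We prove that for a suitable placement of the sensors, the samples of every rank $r$ matrix retain at least a fraction $\rho^2e^{-Cr/p}$ of its Frobenius norm, independently of $n$ and $m$. For every placement, some matrix of rank at most $r$ retains at most $C\min\{\rho^2,e^{-cr/p}\}$. Thus the power of $\rho$ and the order of the exponent are both optimal. For independent random masks and deviations, both bounds hold with high probability with $r/p$ replaced by $\lambda=r/p+\sqrt{\log(nm)/p}$, provided $n,m\ge C\lambda$. An iterative decoder attains this stability, in polynomial time when $r,p,\rho$ are fixed. Nuclear norm minimization does not attain it when $\rho$ is small.

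**Index Terms**

Matrix completion, restricted isometry, incoherence, nonuniform sampling, data regularization, Nyquist–Landau rate.

## I. Introduction

Matrix completion asks for a matrix in $\mathbb C^{n\times m}$ of rank $r\ll\min\{n,m\}$ given some of its entries. For general linear measurements, the rank restricted isometry property [2] gives stable recovery of all low rank matrices from a single measurement map. Its essential half is the lower bound.

*Definition 1:* For a linear map $\mathcal T:\mathbb C^{n\times m}\to\mathbb C^N$, the lower restricted isometry constant is
$$\alpha_r(\mathcal T):=\min\{\|\mathcal T(Z)\|_2:\ \operatorname{rank}(Z)\le r,\ \|Z\|_F=1\}.$$

This constant governs worst case noise amplification. Two rank $r$ matrices that fit the same data within $\eta$ differ by at most $2\eta/\alpha_{2r}$. Conversely, there is a matrix $Z$ of rank at most $r$ and norm $\eta/\alpha_r$ such that $Z$ and $-Z$ both fit the zero data within $\eta$. No method can therefore guarantee an error below $\eta/\alpha_r$.

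For entry sampling, $\alpha_1=0$ as soon as one entry is missing. The theory consequently restricts either the matrix or the goal. Candès and Recht [5] assume incoherence, and $O(\mu nr\log n)$ random entries are now known to suffice for a fixed $\mu$-incoherent $n\times n$ matrix [6]. One mask can serve many matrices under a stronger form of incoherence [18]. Without incoherence, one can complete 99% of the rows and columns [8].

López, Kumar, Yılmaz and Herrmann [15] study low rank recovery from sensors that deviate from a grid by known amounts, as happens in seismic surveys. Their error bound needs a restricted isometry, so it does not cover matrix completion, which they leave open. They also find experimentally that deviations can improve completion, and suggest reduced aliasing as the cause. In this paper we show that off-the-grid entry sampling has a positive lower restricted isometry constant, and we determine the order of its logarithm.

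### A. Irregular Data

Functions are written in bold and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A smooth function on $\mathbb R^2$ has *rank at most $r$* if it equals $\sum_{s\le r}\mathbf u_s(x)\mathbf v_s(y)$ with smooth factors.

As in [15], $n$ and $m$ are odd. We rescale so that the grid step is 1. The trigonometric interpolant of $Z\in\mathbb C^{n\times m}$ is
$$\mathbf f_Z(x,y)=\sum_{k,\ell}Z(k,\ell)\mathbf K_n(x-k)\mathbf K_m(y-\ell),\qquad \mathbf K_n(x)=\frac{\sin\pi x}{n\sin(\pi x/n)}.$$
Its rank is at most that of $Z$. Parseval's identity gives $|\mathbf f_Z|\le\|Z\|_F$ and
$$\sum_{\xi\in[n]\times[m]}|\partial_x^i\partial_y^j\mathbf f_Z(\xi)|^2=\int_{[0,n]\times[0,m]}|\partial_x^i\partial_y^j\mathbf f_Z|^2\le\pi^{2(i+j)}\|Z\|_F^2.\tag{1}$$

A *design* with irregularity parameter $\rho\in(0,\frac12]$ consists of a mask $\Omega\subset[n]\times[m]$ and known deviations $\Delta,\Gamma\in[-\rho,\rho]^{n\times m}$. The regularization operator of [15] is
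$$\mathcal S(Z)(k,\ell)=\mathbf f_Z\big(k+\Delta(k,\ell),\ \ell+\Gamma(k,\ell)\big).$$
The measurement map $\mathcal T$ is the restriction of $\mathcal S$ to $\Omega$. Taylor expansion at the grid points and (1) give
$$\|\mathcal T(Z)\|_2\le e^{2\pi\rho}\|Z\|_F\le e^\pi\|Z\|_F.\tag{2}$$
Only the lower constant is therefore in question.

In the *random design*, each index belongs to $\Omega$ with probability $p$, each deviation is uniform on $[-\rho,\rho]$, and all these choices are independent. This is the model of the synthetic completion experiments in [15].

Let $D_0$ and $D_\rho$ hold the values of a signal on the regular and irregular grids. We observe $b=D_\rho|_\Omega+d$ with $\|d\|_2\le\eta$. The interpolation error is $\epsilon:=\|D_\rho-\mathcal S(D_0)\|_F$. It vanishes when the signal is $\mathbf f_{D_0}$.

### B. Contributions

Our main result treats the random design.

**Theorem I.1.** *Let $0<\rho,p\le\frac12$ and $r\ge1$, put*
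$$\lambda=\frac rp+\sqrt{\frac{\log(nm)}p},$$
*and assume $\min\{n,m\}\ge C\lambda$. With probability at least $1-\frac1{nm}$, the random design satisfies*
$$\rho^2e^{-C\lambda}\le\alpha_r(\mathcal T)\le C\min\{\rho^2,e^{-c\lambda}\}.$$

If $\log(nm)\le\min\{n,m\}$, the hypothesis only asks that the expected number of samples be a large constant times $r(n+m)$. The second term of $\lambda$ comes from holes in the mask. It can be removed by design, whereas the first cannot.

**Theorem I.2.** *Let $0<\rho,p\le\frac12$, $r\ge1$ and $\min\{n,m\}\ge Cr/p$. Among designs with irregularity parameter $\rho$ and $|\Omega|\le pnm$:*

*(a) some design satisfies $\alpha_r(\mathcal T)\ge\rho^2e^{-Cr/p}$;*

*(b) every design satisfies $\alpha_r(\mathcal T)\le C\min\{\rho^2,e^{-cr/p}\}$.*

Thus, on a large grid, any fixed fraction of the sensors can determine all matrices of a fixed rank, with a stability constant independent of the grid size. The price is a number of accurate digits per sample of order $r/p+\log(1/\rho)$. The corresponding recovery guarantee is as follows.

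**Theorem I.3.** *Under the hypotheses of Theorem I.1, the random design has the following property with probability at least $1-\frac1{nm}$. For every signal and every noise vector, the iterates $X_t$ of Section III-A satisfy*
$$\|D_0-X_t\|_F\le2^{-t}\|D_0\|_F+\rho^{-2}e^{C\lambda}\bigg(\Big(\sum_{j>r}\sigma_j(D_0)^2\Big)^{1/2}+\eta+\epsilon\bigg),$$
*where $\sigma_j$ is the $j$-th largest singular value. Each iteration uses one application of $\mathcal T$, one truncated singular value decomposition, and $nm\exp\big(Cr(\lambda+\log\frac1\rho)^2\big)$ further arithmetic operations. Under the hypotheses of Theorem I.2, some design with $|\Omega|\le pnm$ has the same property with $r/p$ in place of $\lambda$.*

The closest earlier work is [13], [14], which establishes benefits of random deviations through convex programming, with guarantees that involve incoherence parameters. Injectivity on all low rank matrices is known for $O(r(n+m))$ Gaussian measurements [20], and for equally many explicit evaluations of a bivariate polynomial [10]. Those injectivity results do not give dimension-free stability for point samples. The near-isometry bounds for point samples in [9] require as many samples for low rank tensors as for the whole ambient space. We know of no earlier uniform, dimension-free bound below the Nyquist rate, nor of a matching converse.

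## II. Off-the-Grid Matrix Completion

The mechanism is easiest to see when the deviations take only the values $\pm\rho$. The samples are then entries of a $2n\times2m$ matrix of rank at most $r$, which encodes $Z$ redundantly. Low rank lets a few entries control most entries of this larger matrix. Redundancy lets most entries control all of $Z$. We carry out both steps locally, so the constants do not depend on $n$ and $m$.

### A. A Local Sampling Inequality

Fix an integer $1\le L\le\min\{n,m\}$. Partition $[n]$ and $[m]$ into intervals of lengths between $L$ and $2L$. A product $I\times J$ of two such intervals is a *tile*, and its *region* is the union of the unit squares centered at its points. Extend the tiling and the design periodically, and let $\Lambda\subset\mathbb R^2$ be the set of observed positions.

Let $\nu$ be the sum over $k\in\mathbb Z$ of the uniform probability measures on $[k-\rho,k+\rho]$, and let $\mu=\nu\otimes\nu$. We fix the unoptimized constants
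$$q=22100,\qquad\theta=\frac1{8\cdot4400^2}.$$

*Definition 2:* A tile $I\times J$ is *$r$-good* if the following holds for every polynomial $\mathbf Q$ of rank at most $r$, of degree less than $q|I|$ in $x$ and less than $q|J|$ in $y$. If $t\ge0$ and $|\mathbf Q|\le t$ at the samples of the tile, then $|\mathbf Q|\le t$ on its region outside a set of $\mu$-measure at most $\theta|I||J|$.

For $\xi\in\mathbb Z^2$, put $U_\xi=\xi+[-2200L,2200L]^2$ and
$$|\mathbf f|_\xi^2=\sum_{z\in\Lambda\cap U_\xi}|\mathbf f(z)|^2,\qquad M_\xi(\mathbf f)^2=\sum_{i,j=0}^{2qL+1}\pi^{-2(i+j)}\int_{U_\xi}|\partial_x^i\partial_y^j\mathbf f|^2.$$

**Theorem II.1.** *Suppose every tile is $r$-good. Then every smooth $\mathbf f$ of rank at most $r$ satisfies*
$$|\mathbf f(\xi)|\le A|\mathbf f|_\xi+\beta M_\xi(\mathbf f)\qquad(\xi\in\mathbb Z^2),\tag{3}$$
*where $A=16\rho^{-2}e^{22000L}$ and $\beta=90e^{-50L}$.*

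The proof recovers a function from a thick set, in the spirit of the Logvinenko–Sereda theorem [12]. Interpolating at pairs of nearby points keeps the loss to one factor of $\rho$ per axis.

A tile holds about $pL^2$ samples, while the polynomials in Definition 2 have $O(rL)$ parameters. This is the source of the scale $r/p$.

**Lemma II.2.** *There is an absolute constant $C_1$ such that, if $pL\ge C_1r$, a given tile of the random design is $r$-good with probability at least $1-4e^{-\theta pL^2/6}$.*

The proof is the double sampling argument for $\varepsilon$-nets [3]. Sign pattern counts were applied to low rank completion in [11], and the use of such arguments for lower isometry bounds follows the small-ball method [19].

Landau's theorem [7] requires density at least 1 for stable sampling of all functions with spectrum in $[-\pi,\pi]^2$. Under a rank bound there is no such critical density.

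**Corollary II.3.** *For all $r\ge1$ and $0<p\le\frac12$ there is a periodic, uniformly separated set $\Lambda\subset\mathbb R^2$ of density at most $p$ such that*
$$e^{-Cr/p}\|\mathbf f\|_2\le\Big(\sum_{z\in\Lambda}|\mathbf f(z)|^2\Big)^{1/2}\le e^\pi\|\mathbf f\|_2$$
*for every $\mathbf f\in L^2(\mathbb R^2)$ of rank at most $r$ with spectrum in $[-\pi,\pi]^2$.*

### B. Obstructions

A *block* of side $R$ is a product of two sets of $R$ cyclically consecutive indices.

**Theorem II.4.** *Consider any design with irregularity parameter $\rho\le\frac12$.*

*(a) If some index is unobserved, then $\alpha_1(\mathcal T)\le4(e^{\pi\rho}-1)^2$.*

*(b) If a block of side $R\le\min\{n,m\}$ contains fewer than $\frac{3R}4\min\{r,\frac{3R}4\}$ observed indices, then $\alpha_r(\mathcal T)\le Ce^{-cR}$.*

Deviations along both axes are necessary. If $\Gamma=0$ and a column has a missing entry, some nonzero matrix supported on that column has all samples equal to zero.

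## III. Reconstruction

### A. An Iterative Decoder

Suppose every tile is $4r$-good. We view a data vector $y\in\mathbb C^\Omega$ as a periodic function on $\Lambda$ and define
$$J_\xi(\mathbf Q)=A|\mathbf Q-y|_\xi+\beta M_\xi(\mathbf Q).$$
Let $\mathcal P$ be the set of polynomials of rank at most $2r$ and degree at most $\bar d=\lceil C(L+\log\frac1\rho)\rceil$ in each variable, with $C$ sufficiently large. For each $\xi\in[n]\times[m]$, find $\mathbf Q_\xi\in\mathcal P$ with
$$J_\xi(\mathbf Q_\xi)\le\inf_{\mathcal P}J_\xi+\frac{10^{-3}|y|_\xi}{4401L},\tag{4}$$
and set $\mathcal R(y)(\xi)=\mathbf Q_\xi(\xi)$. Section V-F shows that a finite search achieves (4). Starting from $X_0=0$, let
$$X_{t+1}=\text{a best rank } r\text{ approximation of }\ X_t+\mathcal R\big(b-\mathcal T(X_t)\big).$$
This is singular value projection [17] with the adjoint of $\mathcal T$ replaced by the local nonlinear map $\mathcal R$. For fixed $r,p,\rho$, the cost of $\mathcal R$ is polynomial in $nm$ for the random design and linear in $nm$ for the optimized one.

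### B. Nuclear Norm Minimization

The method proposed in [15] is
$$\min_X\|X\|_*\quad\text{subject to}\quad\|\mathcal T(X)-b\|_2\le\tilde\eta.\tag{5}$$
For small $\rho$, it cannot replace our decoder in Theorem I.3.

**Proposition III.1.** *For any design, let $E$ be the matrix with a single entry 1 at an unobserved index, and let $b=\mathcal T(E)$. For any $\tilde\eta\ge0$, every solution $X$ of (5) has $\|X\|_*\le C\rho$. In particular, $\|X-E\|_F\ge1-C\rho$.*

## IV. Conclusions

Random or well chosen deviations of any positive size make all low rank matrices stably recoverable from a fraction of the sensors. The best lower isometry constant is quadratic in $\rho$ and exponentially small in $r/p$. The random design attains the optimal order of the exponent when $p\le r^2/\log(nm)$.

These are worst case statements with very large absolute constants. They prove a benefit of leaving the grid, but they do not explain the nuclear norm experiments in [15]. Our decoder is polynomial only for fixed parameters. We do not obtain the same stability in time polynomial in $r$ and $1/p$.

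## V. Proofs

### A. Proof of Theorem II.1

Fix $\xi=(k_0,\ell_0)$ and $\mathbf f$, and write
$$B=\max_{0\le i,j\le2qL}\pi^{-i-j}\sup_{U_\xi}|\partial_x^i\partial_y^j\mathbf f|.$$
On a unit square, $\sup|\mathbf g|\le\int(|\mathbf g|+|\mathbf g_x|+|\mathbf g_y|+|\mathbf g_{xy}|)$. Hence, for any smooth $\mathbf f$,
$$B\le(1+\pi)^2M_\xi(\mathbf f)\le18M_\xi(\mathbf f).\tag{6}$$

We use the standard remainder bound for polynomial interpolation, which holds for complex valued functions by the Hermite–Genocchi formula. If $\mathbf P$ has degree less than $d$ and interpolates $\mathbf g$ at $x_1,\dots,x_d$, counted with multiplicity, then
$$|\mathbf g(x)-\mathbf P(x)|\le\frac{\sup|\mathbf g^{(d)}|}{d!}\prod_{i=1}^d|x-x_i|.\tag{7}$$
The supremum is over the convex hull of $x$ and the nodes. We write $\mathbf g[x,x']=(\mathbf g(x')-\mathbf g(x))/(x'-x)$.

**Lemma V.1.** *Let $\mathbf f$ have rank at most $r$, and let the region of the tile $I\times J$ lie in $U_\xi$. There is a polynomial $\mathbf Q$, with rank and degrees as in Definition 2, such that $|\mathbf f-\mathbf Q|\le3\rho^2e^{-qL}B$ on $(I\times J)+[-\rho,\rho]^2$.*

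**Lemma V.2.** *Let $w\ge1$ be an integer, $W=100w$ and $d=396w$, and let $\mathbf g$ be smooth on $\mathbb R$. Suppose that for at least $198w$ integers $k$ with $|k-k_0|<W$ there are points $k-\frac14\le x_k<x_k'\le k+\frac14$ with*
$$|\mathbf g(x_k)|\le\tau,\qquad|\mathbf g[x_k,x_k']|\le\tau.$$
*Then*
$$|\mathbf g(k_0)|\le e^{10W}\tau+e^{-W/2}\pi^{-d}\sup_{|x-k_0|\le W}|\mathbf g^{(d)}(x)|.$$

*Proof of Theorem II.1.* Put $V=\xi+[-2100L,2100L]^2$ and
$$t=|\mathbf f|_\xi+6\rho^2e^{-qL}B,\qquad F=\{z\in V:|\mathbf f(z)|>t\}.$$
Every tile region that meets $V$ lies in $U_\xi$. On such a tile, the polynomial of Lemma V.1 has modulus at most $|\mathbf f|_\xi+3\rho^2e^{-qL}B$ at the samples. By goodness and Lemma V.1 again, the part of $F$ in this region has $\mu$-measure at most $\theta|I||J|$. Summing over the tiles gives
$$\mu(F)\le\theta(4400L)^2=L^2/8.$$

Let $F_x=\{y:(x,y)\in F\}$, and call $x$ *heavy* if $\nu(F_x)>L$. By Fubini's theorem, the heavy points have $\nu$-measure at most $L/8$. So at most $L$ of the intervals $[k-\rho,k+\rho]$ contain heavy points of measure at least $\frac18$.

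This leaves at least $198L$ integers $k$ with $|k-k_0|<100L$. The intervals $[k-\frac\rho2,k-\frac\rho4]$ and $[k+\frac\rho4,k+\frac\rho2]$ each have $\nu$-measure $\frac18$. For every remaining $k$ they therefore contain points $x_k$ and $x_k'$ that are not heavy. These points lie within $\frac14$ of $k$, and $x_k'-x_k\ge\rho/2$.

Fix such a $k$ and define
$$\mathbf g_0(y)=\mathbf f(x_k,y),\qquad\mathbf g_1(y)=\frac{\mathbf f(x_k',y)-\mathbf f(x_k,y)}{x_k'-x_k}.$$
Since $\nu(F_{x_k}\cup F_{x_k'})\le2L$, the same selection works in the $y$ variable for all but $16L$ of the integers $\ell$ with $|\ell-\ell_0|<2100L$. It gives points $y_\ell,y_\ell'\notin F_{x_k}\cup F_{x_k'}$ within $\frac14$ of $\ell$, with $y_\ell'-y_\ell\ge\rho/2$. For $i=0,1$, both $|\mathbf g_i(y_\ell)|$ and $|\mathbf g_i[y_\ell,y_\ell']|$ are then at most $16t/\rho^2$.

Apply Lemma V.2 with $w=21L$. Here $d=8316L\le2qL$. Since $\mathbf g_1$ is an average of $\partial_x\mathbf f$, we have $|\mathbf g_i^{(d)}|\le\pi^{d+1}B$ on the relevant interval. Thus
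$$|\mathbf g_i(\ell_0)|\le\tau:=16\rho^{-2}e^{21000L}t+\pi e^{-1050L}B\qquad(i=0,1).$$
This holds for each of our $198L$ values of $k$. Lemma V.2 with $w=L$, applied to $\mathbf f(\cdot,\ell_0)$, now gives
$$|\mathbf f(\xi)|\le e^{1000L}\tau+e^{-50L}B=At+(\pi+1)e^{-50L}B.$$
Finally, $At=A|\mathbf f|_\xi+96e^{-100L}B$. Hence $|\mathbf f(\xi)|\le A|\mathbf f|_\xi+5e^{-50L}B$, and (6) proves (3). □

### B. Proof of Lemmas V.1 and V.2

*Proof of Lemma V.1.* Let $H_x$ be Hermite interpolation in $x$ at the points of $I$, each with multiplicity $q$. Define $H_y$ likewise for $J$, and put $\mathbf Q=H_xH_y\mathbf f$. These operators act on the factors of $\mathbf f$, so $\mathbf Q$ has the required rank and degrees.

If $x$ is within $\rho$ of $I$, then $\prod_{k\in I}|x-k|\le\rho|I|^{|I|}$. Since $q\ge\pi e^2$,
$$\frac{\pi^{q|I|}}{(q|I|)!}\prod_{k\in I}|x-k|^q\le\rho^q\Big(\frac{\pi e}q\Big)^{q|I|}\le\rho^2e^{-qL}.$$
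The same holds in $y$. With $R_x=\mathrm{Id}-H_x$ and $R_y=\mathrm{Id}-H_y$, we have $\mathbf f-\mathbf Q=R_x\mathbf f+R_y\mathbf f-R_xR_y\mathbf f$. By (7), used twice for the last term, each term is at most $\rho^2e^{-qL}B$ in modulus. □

*Proof of Lemma V.2.* Take $k_0=0$ and keep exactly $h=198w$ of the pairs. Let $\mathbf P$ interpolate $\mathbf g$ at their $d=2h$ points.

We first bound the remainder. Both nodes of pair $k$ have modulus at most $|k|+1$. The numbers $|k|+1$ lie in $[W]$, and each value occurs at most twice. Since $h=2(W-w)$, the product in (7) at $x=0$ is at most
$$\Big(\frac{W!}{w!}\Big)^4=\binom Ww^4\big((d/4)!\big)^4.$$
The central multinomial coefficient satisfies $d!/((d/4)!)^4\ge4^d/(d+1)^3$. The coefficient of $\pi^{-d}\sup|\mathbf g^{(d)}|$ in the remainder is therefore at most
$$(d+1)^3(100e)^{4w}(\pi/4)^{396w}\le(397w)^3e^{-73w}\le e^{-W/2}.$$

We next bound $\mathbf P(0)$. Let $\boldsymbol\omega_k(x)=\prod_{j\ne k}(x-x_j)(x-x_j')$, the product being over the kept pairs. Checking the values at the nodes shows that
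$$\mathbf P(x)=\sum_k\boldsymbol\omega_k(x)\Big(\frac{\mathbf g}{\boldsymbol\omega_k}(x_k)+\frac{\mathbf g}{\boldsymbol\omega_k}[x_k,x_k']\,(x-x_k)\Big).$$
If $|x-k|\le\frac14$, both nodes of pair $j\ne k$ are at distance at least $|j-k|/2$ from $x$. Also $\prod_{j\neq k}|j-k|\ge(h-1)!/2^{h-1}$. For such $x$ it follows that
$$|\boldsymbol\omega_k(x)|\ge\Big(\frac{h-1}{4e}\Big)^{2(h-1)},\qquad\Big|\frac{\boldsymbol\omega_k'(x)}{\boldsymbol\omega_k(x)}\Big|\le4h.$$
We also have $|\boldsymbol\omega_k(0)|\le W^{2(h-1)}$ and $W\le h-1<h\le2W$. The product rule for divided differences yields
$$|\mathbf P(0)|\le h(4e)^{4W}\big(1+W(1+4h)\big)\tau\le20W^3e^{9.6W}\tau\le e^{10W}\tau,$$
where the last step uses $W\ge100$. □

### C. Proof of Lemma II.2

*Proof.* Let $s=p|I||J|\ge pL^2$. A *range* is a set $\{|\mathbf Q|>t\}$ within the region of the tile, with $\mathbf Q$ and $t$ as in Definition 2. If the tile is not good, some range of $\mu$-measure greater than $\theta|I||J|$ contains no sample. After a slight increase of $t$ its parameters can be taken rational, so we may restrict to countably many ranges.

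Draw an independent second design on the tile. The number of its samples in that range is a sum of independent indicators with mean greater than $\theta s$. For large $C_1$ we have $\theta s\ge8$, so by Chebyshev's inequality this number is at least $\theta s/2$ with probability at least $\frac12$. The failure probability is therefore at most $2\mathbb P(\mathcal E)$, where $\mathcal E$ is the event that some range contains no first sample and at least $\theta s/2$ second samples.

By Chernoff's bound, the two designs together have at most $6s$ samples, except with probability $e^{-s}$. Exchanging the two outcomes at each index, independently with probability $\frac12$, preserves their joint law. Fix the outcomes before the exchange. A given set of at least $\theta s/2$ samples ends up entirely in the second design with probability at most $2^{-\theta s/2}$.

It remains to count the sets of samples cut out by ranges. Membership of a point is decided by the sign of $|\mathbf Q|^2-t^2$. This is a polynomial of degree 4 in at most $v=9rqL$ real parameters, namely $t$ and the real and imaginary parts of the coefficients of the factors. Warren's theorem, in the form given in [16], says that $M\ge v$ real polynomials of degree at most $g$ in $v$ variables have at most $(8egM/v)^v$ sign patterns in $\{-,0,+\}^M$. Padding to $M=\lceil6s\rceil$, we obtain at most $(224es/v)^v$ sets.

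Since $s/v\ge C_1/(9q)$, this count is at most $2^{\theta s/4}$ for large $C_1$. The failure probability is thus at most $2(e^{-s}+2^{-\theta s/4})\le4e^{-\theta s/6}$. □

### D. Proof of Theorem II.4

*Proof of (a).* Let $(k_0,\ell_0)\notin\Omega$. Choose a unit vector $u\in\mathbb C^n$ whose interpolant $\mathbf u$ vanishes at the $n-1$ points $k+\Delta(k,\ell_0)$, $k\ne k_0$. Choose a unit vector $v\in\mathbb C^m$ whose interpolant $\mathbf v$ vanishes at $\ell+\Gamma(k_0,\ell)$, $\ell\ne\ell_0$. All samples of $Z=uv^T$ in row $k_0$ or column $\ell_0$ vanish.

For $k\ne k_0$, the function $\mathbf u$ has a zero in $[k-\rho,k+\rho]$, so
$$a_k:=\sup_{|x-k|\le\rho}|\mathbf u(x)|\le2\sum_{i\ge1}\frac{\rho^i}{i!}|\mathbf u^{(i)}(k)|.$$
The one-dimensional form of (1) gives $(\sum_{k\ne k_0}a_k^2)^{1/2}\le2(e^{\pi\rho}-1)$. The same holds for the corresponding numbers $a_\ell'$ of $\mathbf v$. Each remaining sample is at most $a_ka_\ell'$ in modulus, which proves (a). □

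*Proof of (b).* By (2) we may assume $R\ge1000$. We localize with a power of a trigonometric kernel, as in [1]. Here $\langle x\rangle$ denotes the distance from $x$ to $n\mathbb Z$. For odd $a$, the function
$$\mathbf k_a(x)=\frac{\sin(\pi ax/n)}{a\sin(\pi x/n)}$$
is an $n$-periodic trigonometric polynomial of degree $(a-1)/2$, and $|\mathbf k_a(x)|\le\min\{1,n/(2a\langle x\rangle)\}$.

Put $j=\lfloor R/1000\rfloor$. Let $n'$ be the smallest odd integer at least $4n/5$, and $n''$ the largest odd integer at most $n/(6j)+1$. Then $n''\ge n/(8j)$ and $j(n''-1)\le n-n'$. Consequently $\boldsymbol\psi=\mathbf k_{n'}\mathbf k_{n''}^{\,j}$ has degree at most $(n-1)/2$, and
$$|\boldsymbol\psi(x)|\le\min\{1,\langle x\rangle^{-1}\}\ \text{ for all }x,\qquad|\boldsymbol\psi(x)|\le e^{-j}\langle x\rangle^{-1}\ \text{ if }\langle x\rangle\ge R/32.\tag{8}$$
Define $\tilde{\boldsymbol\psi}$ in the same way for period $m$.

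The unit squares of the block form a square of side $R$. Let $h=\lceil3R/4\rceil$. Center nodes $x_1,\dots,x_h$ with spacing $n/n'$ in its horizontal side, and nodes $y_1,\dots,y_h$ with spacing $m/m'$ in its vertical side. Each family spans at most $15R/16$, leaving margins of at least $R/32$. Consider
$$\mathbf f(x,y)=\sum_{a=1}^h\sum_{b=1}^{\min\{r,h\}}c_{ab}\,\boldsymbol\psi(x-x_a)\tilde{\boldsymbol\psi}(y-y_b).$$
Then $\mathbf f=\mathbf f_Z$ for a matrix $Z$ of rank at most $r$, and $\mathbf f(x_a,y_b)=c_{ab}$.

There are more coefficients than observed indices in the block. We may therefore make all samples from the block vanish while $\max|c_{ab}|=1$. In particular $\|Z\|_F\ge1$.

Every other sample is at distance at least $R/32$ from all nodes in at least one coordinate. There is at most one sample per index, so by (8) each term of $\mathbf f$ has $\ell_2$ norm at most $Ce^{-j}$ on these samples. Hence $\|\mathcal T(Z)\|_2\le CR^2e^{-j}\le Ce^{-cR}$. □

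### E. Proof of Theorems I.1 and I.2 and Corollary II.3

In this subsection and the next, sums over $\xi$ run over $[n]\times[m]$. Counting overlaps of the squares $U_\xi$ and using (1), we obtain for all $y\in\mathbb C^\Omega$ and all $Z$
$$\Big(\sum_\xi|y|_\xi^2\Big)^{1/2}\le4401L\|y\|_2,\tag{9}$$
$$\beta\Big(\sum_\xi M_\xi(\mathbf f_Z)^2\Big)^{1/2}\le\beta(2qL+2)\,4400L\,\|Z\|_F\le10^{-3}\|Z\|_F.\tag{10}$$
Suppose all tiles are $r$-good and $\operatorname{rank}(Z)\le r$. Taking the $\ell_2$ norm of (3) over $\xi$ gives $\|Z\|_F\le4401LA\|\mathcal T(Z)\|_2+10^{-3}\|Z\|_F$. Therefore
$$\alpha_r(\mathcal T)\ge\rho^2e^{-CL}.\tag{11}$$

*Proof of Theorem I.2.* For (a), take $L=\lceil C_2r/p\rceil$ with a large absolute constant $C_2$. On each tile, draw a random design with rate $p/2$. By Lemma II.2 it is $r$-good with probability greater than $\frac12$. By Markov's inequality it has at most $p|I||J|$ samples with probability at least $\frac12$. Choose an outcome with both properties on every tile, and apply (11).

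For (b), we only assume $|\Omega|\le1.1pnm$. Some index is unobserved, so Theorem II.4(a) gives $\alpha_r\le\alpha_1\le C\rho^2$. Put $R=\lfloor r/(2p)\rfloor\ge r/(4p)$. By averaging, some block of side $R$ contains at most
$$1.1pR^2\le0.55R\min\{r,R\}<\tfrac{3R}4\min\{r,\tfrac{3R}4\}$$
observed indices. Theorem II.4(b) gives $\alpha_r\le Ce^{-cr/p}$. □

*Proof of Theorem I.1.* Take $L=\lceil C_2\lambda\rceil$. There are at most $nm$ tiles. For large $C_2$, Lemma II.2 shows that all are $r$-good except with probability at most $1/(2nm)$. Then (11) is the lower bound.

The hypothesis gives $pnm\ge C\max\{n,m\}$ and makes $nm$ large. By Chernoff's bound, $|\Omega|\le1.1pnm$ except with probability at most $1/(4nm)$. The preceding proof then gives $\alpha_r\le C\min\{\rho^2,e^{-cr/p}\}$.

Finally, let $R=\lfloor\sqrt{\log(nm)/(6p)}\rfloor\ge1$. There are at least $nm/(4R^2)$ disjoint blocks of side $R$. Each is empty with probability $(1-p)^{R^2}\ge4^{-pR^2}\ge(nm)^{-1/4}$, independently of the others. Since $1/p\le\sqrt{nm}$, the probability that none is empty is at most
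$$\exp\Big(-\frac{(nm)^{1/4}}{4\log(nm)}\Big)\le\frac1{4nm}.$$
An empty block gives $\alpha_r\le Ce^{-cR}$ by Theorem II.4(b). One of the two terms of $\lambda$ is at least $\lambda/2$, so the upper bound follows. □

*Proof of Corollary II.3.* Take $\rho=\frac14$, and repeat one good $L\times L$ tile from the proof of Theorem I.2(a) over $\mathbb Z^2$. For $\mathbf f$ as in the statement, $\sum_{\mathbb Z^2}|\mathbf f|^2=\|\mathbf f\|_2^2$, and (1) holds with sums over $\mathbb Z^2$ and integrals over $\mathbb R^2$. The derivations of (2) and (9)–(11) then apply without change. □

### F. Proof of Theorem I.3

*Proof.* Choose $L$ as in Section V-E, with $4r$ in place of $r$, so that all tiles are $4r$-good. Put $A'=10^5LA$. The square $U_\xi$ contains at most $(4401L)^2$ samples, so (6) gives, for all smooth functions,
$$|J_\xi(\mathbf g)-J_\xi(\mathbf g')|\le A'M_\xi(\mathbf g-\mathbf g').\tag{12}$$

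*The local search.* A polynomial with $M_\xi(\mathbf Q)>A|y|_\xi/\beta$ has greater cost than $0$, so it can be ignored. The norm $M_\xi$ is a tensor product of two Hilbert norms. In orthonormal polynomial bases for these norms, $M_\xi(\mathbf Q)$ is the Frobenius norm of the coefficient matrix, and $\mathcal P$ consists of the coefficient matrices of rank at most $2r$.

Define $\gamma$ by $A'A\gamma/\beta=10^{-3}/(4401L)$. Then $\log(1/\gamma)\le C\bar d$. A coefficient matrix in the unit ball of $\mathcal P$ is a product of two factors with $2r(\bar d+1)$ entries each, all of modulus at most 1. Rounding these entries gives a $\gamma$-net for that unit ball, contained in $\mathcal P$, of size at most
$$(C\bar d^{\,2}/\gamma)^{8r(\bar d+1)}\le\exp(Cr\bar d^{\,2}).$$
Scale the net by $A|y|_\xi/\beta$ and minimize $J_\xi$ over it. By (12), the result satisfies (4). This proves the operation count.

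*One step.* Let $y=\mathcal T(Z)+z$ with $\operatorname{rank}(Z)\le2r$. Let $\mathbf F_\xi$ be the Taylor polynomial of $\mathbf f_Z$ at $\xi$ of degree $\bar d$ in each variable. Then $\mathbf F_\xi\in\mathcal P$ and $\mathbf F_\xi(\xi)=Z(\xi)$.

Write $\xi=(k,\ell)$. The inequality $s^j/j!\le e^{es-j}$ for $s\ge0$, applied to each derivative in the definition of $M_\xi$, gives
$$M_\xi\Big(\frac{\pi^{a+b}(x-k)^a(y-\ell)^b}{a!\,b!}\Big)\le e^{CL-a-b}.$$
By (1), the coefficients of this monomial in the Taylor series of $\mathbf f_Z$ have $\ell_2$ norm over $\xi$ at most $\|Z\|_F$. Summing over $\max\{a,b\}>\bar d$ and using the choice of $\bar d$, we get
$$A'\Big(\sum_\xi M_\xi(\mathbf f_Z-\mathbf F_\xi)^2\Big)^{1/2}\le A'e^{CL-\bar d}\|Z\|_F\le10^{-3}\|Z\|_F.\tag{13}$$

The difference $\mathbf Q_\xi-\mathbf F_\xi$ has rank at most $4r$. By (3), (4) and (12),
$$\begin{aligned}|\mathbf Q_\xi(\xi)-Z(\xi)|&\le J_\xi(\mathbf Q_\xi)+J_\xi(\mathbf F_\xi)\\&\le2A|z|_\xi+2\beta M_\xi(\mathbf f_Z)+2A'M_\xi(\mathbf f_Z-\mathbf F_\xi)+\frac{10^{-3}|y|_\xi}{4401L}.\end{aligned}$$
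Take the $\ell_2$ norm over $\xi$. Using (9), (10), (13) and $\|y\|_2\le e^\pi\|Z\|_F+\|z\|_2$, we obtain
$$\|\mathcal R(y)-Z\|_F\le\tfrac14\|Z\|_F+A'\|z\|_2.\tag{14}$$

*Iteration.* Let $D^{(r)}$ be a best rank $r$ approximation of $D_0$. Then $b=\mathcal T(D^{(r)})+z$, where
$$\|z\|_2\le e^\pi\|D_0-D^{(r)}\|_F+\eta+\epsilon.$$
Passing to a best rank $r$ approximation at most doubles the distance to $D^{(r)}$. So (14) with $Z=D^{(r)}-X_t$ gives
$$\|X_{t+1}-D^{(r)}\|_F\le\tfrac12\|X_t-D^{(r)}\|_F+2A'\|z\|_2.$$
Hence $\|X_t-D^{(r)}\|_F\le2^{-t}\|D_0\|_F+4A'\|z\|_2$. Since $A'\le\rho^{-2}e^{CL}$, the theorem follows. □

### G. Proof of Proposition III.1

*Proof.* The matrix $E$ is feasible and has nuclear norm 1, so we may assume that $\rho$ is smaller than an absolute constant. Translate the unobserved index to $(0,0)$, and let $\langle k\rangle$ denote cyclic distance to $0$ in either axis. Put $w_k=(1+\langle k\rangle)^{1/3}$ and
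$$\|X\|_w^2=\sum_{k,\ell}w_k^2w_\ell^2|X(k,\ell)|^2.$$
Bound the nuclear norm of the part of $X$ with $\langle k\rangle\le\langle\ell\rangle$ by the sum of its row norms, and that of the rest by the sum of its column norms. Since $\sum_kw_k^{-4}\le C$, the Cauchy–Schwarz inequality gives $\|X\|_*\le C\|X\|_w$.

The differentiation matrix $G(k,j)=\mathbf K_n'(k-j)$ has norm at most $\pi$ and zero diagonal, and $|G(k,j)|\le\pi/(2\langle k-j\rangle)$. We bound its weighted norm by the argument of [4]. With $a=1+\langle k\rangle$ and $a'=1+\langle j\rangle$, we have $\langle k-j\rangle\ge|a-a'|$, and so
$$\Big|G(k,j)\Big(\frac{w_k}{w_j}-1\Big)\Big|\le\frac\pi2\,(a')^{-1/3}\max\{a,a'\}^{-2/3}.$$
Schur's test with the vector $(1+\langle k\rangle)^{-1/2}$ bounds the norm of this kernel by an absolute constant. Thus differentiation in either axis is bounded for $\|\cdot\|_w$, uniformly in $n$ and $m$.

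Entrywise multiplication by $\Delta$ or $\Gamma$ has norm at most $\rho$ for $\|\cdot\|_w$. Taylor expansion therefore shows that $\mathcal S-\mathrm{Id}$ has norm at most $e^{C\rho}-1$. For small $\rho$, the Neumann series gives $Y=\mathcal S^{-1}(E)$ with $\|E-Y\|_w\le C\rho$. Since $E$ vanishes on $\Omega$, we have $\mathcal T(Y)=0$. Hence $E-Y$ is feasible for (5) and has nuclear norm at most $C\rho$. □
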